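# A Short Proof of the Convergence Rate of SCORE

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCORE estimator of Wang et al. (2025) fits a Poisson latent factor mixture to partially labeled count data by combining the EM algorithm with Gaussian variational approximation (GVA). Its main guarantee is an error rate that allows a diverging latent dimension and does not depend on the number of labels. We give a short, self-contained proof of this guarantee. All variational means of a subject lie near one pseudo-observation that does not depend on the parameters. The M-step is therefore essentially a least-squares fit, and the E-step a logistic function of a linear score. Contraction then follows from one truncated Gaussian moment bound. The proof needs no approximation of the marginal likelihood and no population EM map, and it controls the whole covariance matrix in operator norm.

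## 1 Introduction

### 1.1 Background

Electronic health records provide many count features per patient but few reliable disease labels. Wang et al. (2025) model the counts through a latent Gaussian mixture with known loadings. Their estimator, SCORE, is first fitted to $n$ labeled subjects and then refined on all $N$ subjects by a hybrid EM-GVA algorithm. With $p$ features, $q$ factors and signal-to-noise ratio $\psi^2$, their Theorem 2 gives the error rate
$$\psi q^{1/2}N^{-1/2}+\psi q^{2-\epsilon}p^{-1+\epsilon}$$
after order $\log(N/n)$ iterations. The analysis must handle an exponential link in growing dimension, a variational bias, and imputed labels that depend on the whole sample. We show that an elementary argument handles all three.

### 1.2 Related Work

The closest work is Wang et al. (2025), to whom the model, the algorithm and the theorem are due. So is the plan of proving a supervised rate and then a contraction. They describe their analysis as bounding the GVA error and controlling high-dimensional empirical processes. The text available to us does not include their detailed proofs, so our comparison is with that description. We know of no other proof, and we use none of their lemmas.

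For GVA, Hall, Ormerod and Wand (2011) and Hall et al. (2011) expand the variational parameters of a Poisson model with a scalar random effect. Lemma 2 below is a multivariate expansion of this kind. Cui and Xu (2026) study marginal maximum likelihood with a fixed number of factors through Laplace approximation.

For EM, Balakrishnan, Wainwright and Yu (2017) and Cai, Ma and Zhang (2019) combine contraction of a population map with a uniform deviation bound. Bing, Kong and Li (2025) instead compare the sample map with its own value at the truth, and we use that decomposition. They treat Gaussian mixtures with many components, using separate arguments for small and large separation. Tracking label errors on a single good event is familiar from the analysis of Lloyd's algorithm by Lu and Zhou (2016). Tail bounds holding uniformly over directions, like (6) below, are standard in robust estimation (Diakonikolas et al., 2016).

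### 1.3 Our Contribution

The simplification has three parts.

**One pseudo-observation per subject.** Up to the order of the GVA error, a subject's variational mean depends neither on the parameters nor on the candidate label. Exchanging the maximizers for the two labels then determines the E-step to sufficient accuracy, without evaluating either lower bound.

**One vector for the label error.** Imputation changes the relevant Gram matrix by a matrix of rank at most two, determined by a single vector $\Gamma$. One deterministic lemma then covers the supervised fit and every M-step.

**One argument for all signal strengths.** A pointwise inequality for the logistic function shows that $\Gamma$ contracts, whether $\psi$ is bounded or diverges. The only outside results needed are the usual Gaussian covariance bound and the size of a net of the sphere.

## 2 Methods

### 2.1 Model Setup

Let $\sigma(s)=e^s/(1+e^s)$. For covariates $U_i\in\mathbb R^r$, with $r$ fixed, put $u_i=(1,U_i^\top)^\top$ and $u_{iy}=(u_i^\top,y)^\top$. The subjects $i=1,\dots,N$ are independent and identically distributed, with
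$$Y_i\mid U_i\sim\mathrm{Bernoulli}\{\sigma(b_0^\top u_i)\},\qquad \xi_i=B_0u_{iY_i}+W_i,\qquad X_{ij}\mid \xi_i\sim\mathrm{Poisson}(e^{V_j^\top\xi_i}).$$
Here $W_i\sim\mathcal N(0,\Lambda_0)$ is independent of $(U_i,Y_i)$, and the counts are conditionally independent. The known matrix $V\in\mathbb R^{p\times q}$ has rows $V_j^\top$. Labeling is random and may depend on $U_i$. We number the labeled subjects $1,\dots,n$.

Write $\theta=(B,\Lambda,b)$, let $B_Y$ be the last column of $B$, and set
$$d=p/q,\qquad \psi^2=B_{Y,0}^\top\Lambda_0^{-1}B_{Y,0}.$$
We use $\mathbb P_k$ for the average over $i\le k$, and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.2 Gaussian Variational Approximation

Given the label $y$, GVA approximates the posterior of $W_i$ by $\mathcal N(m,S)$, with $S$ positive and diagonal. We use the coordinate $\mu=Bu_{iy}+m$. Up to a constant depending only on $X_i$, the evidence lower bound is
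$$J_{iy}(\theta,\mu,S)=\sum_{j}\big\{X_{ij}V_j^\top\mu-e^{V_j^\top\mu+V_j^\top SV_j/2}\big\}-\mathrm{KL}_{iy}+y\,b^\top u_i-\log(1+e^{b^\top u_i}),$$
where
$$2\,\mathrm{KL}_{iy}=m^\top\Lambda^{-1}m+\operatorname{tr}(\Lambda^{-1}S)-\log\det S+\log\det\Lambda-q\ \ge 0 .$$
The parameters are called *feasible* if $\Lambda\succ0$, $\|Vm\|_\infty\le K_M\sqrt{\log d}$, and $B$ belongs to
$$\Omega_B=\big\{B:\ \|B\|\le K_B\sqrt q,\ \ \|VBu_{iy}\|_\infty\le K_B\sqrt{\log d}\ \text{ for } i\le N,\ y=0,1\big\}.$$
Let $Q_{iy}(\theta)$ be the maximum of $J_{iy}$ over feasible $(\mu,S)$.

### 2.3 Estimation Strategy

Given weights $\gamma_1,\dots,\gamma_k\in[0,1]$, write
$$\langle f\rangle=\mathbb P_k\{\gamma_if_{i1}+(1-\gamma_i)f_{i0}\},$$
omitting terms of weight zero. The **M-step** maximizes $\langle J\rangle$ jointly over feasible $\theta$ and $(\mu_{iy},S_{iy})$. The **E-step** at $\theta$ sets $\gamma_i=Y_i$ for $i\le n$ and $\gamma_i=\sigma\{Q_{i1}(\theta)-Q_{i0}(\theta)\}$ for $i>n$.

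The supervised estimator $\widetilde\theta$ is the M-step with $k=n$ and $\gamma_i=Y_i$. The SCORE estimator $\widehat\theta$ is obtained from $\widetilde\theta$ by $T$ rounds of an E-step followed by an M-step with $k=N$.

## 3 Theoretical Analysis

The loss of Wang et al. (2025) is
$$\mathrm{Err}(\theta)=\max\big\{\|(B-B_0)^\top\|_{2,\infty},\ \|B_{Y,0}^\top\Lambda_0^{-1}(\Lambda-\Lambda_0)\|,\ \|b-b_0\|\big\},$$
where $\|\cdot\|_{2,\infty}$ is the largest row norm. We work with
$$\mathcal E(\theta)=\|B-B_0\|+\|\Lambda-\Lambda_0\|+\|b-b_0\|.$$
The constants $c,C>0$, and those hidden in $\lesssim$, depend only on the constants of the problem, and never on $\psi$ or the iteration. Limits are taken as $n\to\infty$. The following assumptions are theirs.

**Assumption 1.** The covariate $U_i$ has compact support and a continuously differentiable density. The eigenvalues of $\mathbb E[u_{iY_i}u_{iY_i}^\top]$ are bounded away from zero and infinity.

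**Assumption 2.** $V^\top V=dI$, $\max_j\|V_j\|\le C_V$, $B_0\in\Omega_B$, $\kappa^{-1}I\preceq\Lambda_0\preceq\kappa I$, and $\|b_0\|\le C_\pi$.

**Assumption 3.** $n\asymp d^{\eta_1}$, $q\asymp d^{\eta_2}$ and $N\asymp d^{\eta_3}$ for some positive $\eta_1,\eta_2,\eta_3$. For a fixed, arbitrarily small $\epsilon>0$, we have $q=o(p^{1/2-\epsilon}/\psi)$, $q=o(n/\psi^4)$ and $\psi=o(d^{1/4-\epsilon})$.

**Remark 1.** Two points are left implicit in the original formulation, and we read them as follows.

(i) The constant $K_M$ is unspecified there, and its constraint is meant to contain the latent vectors with high probability. We allow any fixed $K_M>2K_B+K_W$, where $K_W=C_V\{2\kappa(2+\eta_2+\eta_3)\}^{1/2}$.

(ii) The eigenvalue condition of Assumption 1 is understood to hold in the labeled population too. This is automatic if labeling is completely at random, or has probability proportional to a fixed function of $U_i$. The original supervised rate presupposes such a condition. If the labeled covariates were confined to a shrinking ball, their coefficients could not be estimated at that rate even with $\xi_i$ observed.

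The main theorem concerns large $\psi$, so we take $\psi\ge1$ throughout. Set
$$\omega=\exp\{(K_B+K_M)\sqrt{\log d}\}=d^{o(1)},\qquad \tau=\omega^4q/d .$$
The assumptions give
$$\mathrm{Err}\lesssim\psi\,\mathcal E,\qquad \tau\lesssim q^{2-\epsilon}/p^{1-\epsilon},\qquad \psi^2\tau\to0,\qquad \psi^2\sqrt{q/n}\to0. \tag{1}$$

We begin with the initial estimator.

**Theorem 1 (Supervised estimator).** *Under Assumptions 1–3, $\mathcal E(\widetilde\theta)=O_P(\sqrt{q/n}+\tau)$.*

Each iteration then halves the error, up to a term that does not involve $n$.

**Lemma 1 (Contraction).** *Under Assumptions 1–3, there are constants $C_\psi,c>0$ and a random variable $\mathcal R=O_P(\sqrt{q/N}+\tau)$ such that the following holds when $\psi^2>C_\psi$. With probability tending to one, for every $\theta$ with $B\in\Omega_B$ and $\psi^2\mathcal E(\theta)\le c$, the next iterate $\theta^+$ satisfies*
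$$\mathcal E(\theta^+)\le\tfrac12\mathcal E(\theta)+\mathcal R .$$

Together these give the main result.

**Theorem 2 (Convergence of SCORE).** *Under Assumptions 1–3, if $\psi^2>C_\psi$ and $T>\log(N/n)$, then $\mathcal E(\widehat\theta)=O_P(\sqrt{q/N}+\tau)$. In particular,*
$$\mathrm{Err}(\widehat\theta)=O_P\Big(\frac{\psi q^{1/2}}{N^{1/2}}+\frac{\psi q^{2-\epsilon}}{p^{1-\epsilon}}\Big).$$

The last display is the conclusion of Theorem 2 of Wang et al. (2025). The proofs are in the Appendix.

## 4 Discussion

The argument gives slightly more than the original statement. It bounds all of $\widehat\Lambda-\Lambda_0$, removes the factor $\psi$ from the rates for $\widehat B$ and $\widehat b$, and replaces $d^\epsilon$ by $\exp(C\sqrt{\log d})$. It also allows $B_0$ to lie on the boundary of $\Omega_B$.

Like the original theorem, the result concerns estimators defined by exact maximization. We do not analyze the gradient routine used to compute them.

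## Appendix: Proofs

### A.1 Notation and Probability Bounds

We condition on the covariates and the labeling indicators. For $k\in\{n,N\}$ put
$$G_k=\operatorname{diag}\big(\mathbb P_k\mathbb E[u_{iY_i}u_{iY_i}^\top],\ \Lambda_0\big).$$
By the law of large numbers, we may assume that $2c_1I\preceq G_k\preceq CI$ for a constant $c_1>0$. Let $\beta_0=\Lambda_0^{-1}B_{Y,0}$. Then $\|\beta_0\|+\|B_{Y,0}\|\lesssim\psi\lesssim\sqrt q$.

Define the Poisson means, score and information, and the linearized error, by
$$\lambda_{ij}=e^{V_j^\top\xi_i},\quad g_i=\sum_j(X_{ij}-\lambda_{ij})V_j,\quad H_i=\sum_j\lambda_{ij}V_jV_j^\top,\quad e_i=H_i^{-1}g_i\,\mathbf 1\{\|V\xi_i\|_\infty\le\log\omega\}.$$
When the indicator equals one, $H_i\succeq(d/\omega)I$. Hence
$$\mathbb E[e_i\mid\xi_i,Y_i]=0,\qquad \mathbb E[\|e_i\|^2\mid\xi_i,Y_i]\le\omega q/d\le\tau. \tag{2}$$
The pseudo-observation is $\xi_i+e_i$. For $y\in\{0,\frac12,1\}$, form the stacked vector
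$$z_{iy}=(u_{iy},\ \xi_i+e_i-B_0u_{iy}),\qquad\text{and put}\quad x_i=z_{i,1/2}.$$
Note that $x_i$ is a function of $(\xi_i,X_i)$.

By Bayes' rule, $\Pr(Y_i=1\mid\xi_i,X_i)=\sigma(\ell_i)$, where
$$\ell_i=b_0^\top u_i+\beta_0^\top(\xi_i-B_0u_{i,1/2})=b_0^\top u_i+\beta_0^\top W_i+(Y_i-\tfrac12)\psi^2 .$$
Since $\sigma'(\ell_i)\le e^{-(Y_i-1/2)\ell_i}$ and $\beta_0^\top W_i\sim\mathcal N(0,\psi^2)$,
$$\mathbb E\,\sigma'(\ell_i)\le Ce^{-\psi^2/8}. \tag{3}$$

**The good event.** With probability tending to one,
$$\max_i\|VW_i\|_\infty\le K_W\sqrt{\log d},\qquad \max_i\|g_i\|^2\le\omega^2p, \tag{4}$$
$$\mathbb P_N\,\sigma'(\ell_i)\lesssim e^{-\psi^2/16}, \tag{5}$$
$$\sup_{\|v\|\le1}\mathbb P_N\big\{(v^\top W_i)^2-\psi^2/2\big\}_+\lesssim e^{-c\psi^2}+q/N. \tag{6}$$

*Proof of (4).* The first bound is a union bound over $Np\asymp d^{1+\eta_2+\eta_3}$ centered Gaussians of variance at most $\kappa C_V^2$. It implies $\|V\xi_i\|_\infty\le\log\omega$. Given such a $\xi_i$, take $s=\pm(d\omega)^{-1/2}$. Each coordinate $g_{il}$ satisfies
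$$\log\mathbb E[e^{sg_{il}}\mid\xi_i]=\sum_j\lambda_{ij}(e^{sV_{jl}}-1-sV_{jl})\le s^2\omega d=1.$$
Thus $|g_{il}|>\omega\sqrt d$ has probability at most $2e^{1-\sqrt\omega}=o(1/(Nq))$. A union bound gives the second claim.

*Proof of (5).* Let $\alpha$ be the right side of (3). The average has mean at most $\alpha$ and variance at most $\alpha/N$. It therefore exceeds $\alpha+\sqrt\alpha$ with probability at most $1/N$.

*Proof of (6).* Let $f_i(v)$ denote the summand. Take a $\frac12$-net of the unit sphere with at most $5^q$ points (Vershynin, 2018, Corollary 4.2.13) and multiply it by two. The convex hull of the resulting set contains the unit ball. As $f_i$ is convex, it suffices to treat these $5^q$ points.

For $\|v\|=2$ and $s=1/(16\kappa)$,
$$\mathbb Ee^{sf_i(v)}\le1+e^{-s\psi^2/2}\,\mathbb Ee^{s(v^\top W_i)^2}\le\exp(2e^{-s\psi^2/2}).$$
So $s\,\mathbb P_Nf_i(v)>2e^{-s\psi^2/2}+2q/N$ has probability at most $e^{-2q}$. Finally, $5^qe^{-2q}\to0$. $\square$

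**Two noise terms.** The first is
$$\varepsilon_k:=\tau+\big\|\mathbb P_kz_{iY_i}z_{iY_i}^\top-G_k\big\|+\big\|\mathbb P_k\{Y_i-\sigma(b_0^\top u_i)\}u_i\big\|=O_P(\sqrt{q/k}+\tau). \tag{7}$$
To see this, expand $z_{iY_i}=(u_{iY_i},W_i+e_i)$. For $q\le k$, the Gaussian covariance bound states that $\|\mathbb P_kW_iW_i^\top-\Lambda_0\|\le C\|\Lambda_0\|\sqrt{q/k}$ with probability at least $1-2e^{-q}$ (Vershynin, 2018, Theorem 4.6.1). By (2), $\|\mathbb P_ke_ie_i^\top\|=O_P(\tau)$. Every other term is an average of independent centered terms with expected squared Frobenius norm $O(q)$, and so is $O_P(\sqrt{q/k})$.

For the second, put
$$\nu_i=\beta_0^\top e_i,\qquad \gamma_i^*=\sigma(\ell_i)+\sigma'(\ell_i)\nu_i,\qquad \Gamma^*=\frac1N\sum_{i>n}(\gamma_i^*-Y_i)x_i .$$
Then
$$\psi\|\Gamma^*\|=O_P(\sqrt{q/N}+\tau). \tag{8}$$
Indeed, write $x_i=x_i^\circ+(0,e_i)$, where $x_i^\circ$ is a function of $\xi_i$. The $i$th summand is
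$$\{\sigma(\ell_i)-Y_i\}x_i+\sigma'(\ell_i)\nu_ix_i^\circ+\sigma'(\ell_i)\nu_i(0,e_i).$$
The first term is centered given $(\xi_i,X_i)$, and the second is centered given $\xi_i$. By (2), $\psi^2\tau\to0$ and $\|x_i^\circ\|\ge1$, both have second moment at most a constant times
$$\mathbb E[\sigma'(\ell_i)\|x_i^\circ\|^2]\le\{\mathbb E\sigma'(\ell_i)\ \mathbb E\|x_i^\circ\|^4\}^{1/2}\lesssim qe^{-\psi^2/16}.$$
The third term has expected norm $\lesssim\psi\tau e^{-\psi^2/8}$. Since $\psi^2e^{-\psi^2/32}$ is bounded, (8) follows.

The next three subsections are deterministic. They assume (4)–(6) and that $n$ is large. In particular, $\|e_i\|^2\le(\omega/d)^2\omega^2p=\tau$ and $\nu_i^2\lesssim\psi^2\tau$.

### A.2 The Variational Means

We first record two facts about the constraints. Since $K_M>2K_B+K_W$, (4) gives
$$\text{every }\mu\text{ with }\|\mu-\xi_i\|\le1\text{ is strictly feasible, for both labels and all }B\in\Omega_B. \tag{9}$$
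Also, every feasible point has $\|V\mu\|_\infty\le\log\omega$ and $\|m\|^2=\|Vm\|^2/d\lesssim q\log d$.

Put $h=\mu-\xi_i$. Up to a constant, the Poisson part of $J_{iy}$ is $-F_i$, where
$$F_i=R_i-g_i^\top h,\qquad R_i=\sum_jr_{ij},\qquad r_{ij}=\lambda_{ij}\big(e^{V_j^\top h+V_j^\top SV_j/2}-1-V_j^\top h\big).$$
At a feasible point, the exponential is at least $1/\omega$ between $V_j^\top\xi_i$ and $V_j^\top\mu$. Hence
$$r_{ij}\ge\{(V_j^\top h)^2+V_j^\top SV_j\}/(2\omega)\ge0.$$
Sum over $j$, and use $g_i^\top h\le d\|h\|^2/(4\omega)+\omega\|g_i\|^2/d$, to obtain
$$R_i\ge\frac d{2\omega}(\|h\|^2+\operatorname{tr}S),\qquad F_i\ge\frac{R_i}2-\omega^3q. \tag{10}$$
Our comparison point is $(\mu,S)=(\xi_i,I/d)$. It is feasible by (9), and there $F_i\le\omega\sum_j\|V_j\|^2/d=\omega q$.

**Lemma 2.** *If $B\in\Omega_B$ and $\Lambda\succeq c_1I$, then every feasible maximizer $(\mu,S)$ of $J_{iy}(\theta,\cdot,\cdot)$ satisfies $\|\mu-\xi_i-e_i\|\lesssim\tau$.*

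*Proof.* A maximizer exists because $\mu$ ranges over a compact set and $-J_{iy}$ is coercive in $S$. Compare it with $(\xi_i,I/d)$. The terms $\log\det\Lambda$ cancel and $\log\det S\le\operatorname{tr}S$, so
$$F_i-\tfrac12\operatorname{tr}S\le\omega q+Cq\log d .$$
By (10), $R_i\lesssim\omega^3q$ and $\|h\|^2\lesssim\tau$. By (9), $\mu$ is interior. Its stationarity equation is
$$H_ih-g_i=-\Lambda^{-1}m-\sum_jr_{ij}V_j .$$
The right side has norm at most $\|m\|/c_1+C_VR_i\lesssim\omega^3q$. Multiplying by $H_i^{-1}$, which has norm at most $\omega/d$, proves the claim. $\square$

### A.3 The M-step

**Lemma 3.** *Let $k\in\{n,N\}$ and let $\gamma_1,\dots,\gamma_k\in[0,1]$ be arbitrary. Put*
$$\Gamma=\mathbb P_k(\gamma_i-Y_i)x_i,\qquad \rho=\psi\|\Gamma\|+\varepsilon_k .$$
*If $\rho$ is below a sufficiently small constant, the M-step has a solution, and every solution satisfies $\mathcal E(\theta)\lesssim\rho$.*

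*Proof.* The objective splits into a logistic part in $b$ and the part $-\langle F+\mathrm{KL}\rangle$.

*The coefficient $b$.* The logistic part is concave, and its Hessian is $\preceq-cI$ on the unit ball about $b_0$. Its gradient at $b_0$ is $\mathbb P_k\{\gamma_i-\sigma(b_0^\top u_i)\}u_i$, which has norm at most $\rho$. Its maximizer therefore exists and satisfies $\|b-b_0\|\lesssim\rho$.

*The Gram matrix.* The vector $a=z_{i1}-z_{i0}=(0,\dots,0,1,-B_{Y,0})$ does not depend on $i$, and $\|a\|\lesssim\psi$. Since $z_{i1}z_{i1}^\top-z_{i0}z_{i0}^\top=ax_i^\top+x_ia^\top$, we have
$$\langle zz^\top\rangle=\mathbb P_kz_{iY_i}z_{iY_i}^\top+a\Gamma^\top+\Gamma a^\top .$$
Thus $\|\langle zz^\top\rangle-G_k\|\lesssim\rho$.

For any feasible point, put $w_{iy}=\mu_{iy}-B_0u_{iy}$ and $\hat z_{iy}=(u_{iy},w_{iy})$. Let $G=\langle\hat z\hat z^\top\rangle$, with blocks $G_{uu},G_{uw},G_{wu},G_{ww}$. By Cauchy–Schwarz,
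$$\|G-G_k\|\lesssim\rho+\chi+\chi^2,\qquad\text{where}\quad\chi^2=\langle\|\mu-\xi-e\|^2\rangle. \tag{11}$$

*Localization.* The feasible point with $(B,\Lambda)=(B_0,\Lambda_0)$ and all $(\mu_{iy},S_{iy})=(\xi_i,I/d)$ has $\langle F+\mathrm{KL}\rangle\lesssim\omega q$. Consider any feasible point that does at least as well. Since $\mathrm{KL}\ge0$, (10) gives $\chi^2+\langle\operatorname{tr}S\rangle\lesssim\tau$. Then $G\succeq c_1I$ by (11). With $D=B-B_0$, we have $m_{iy}=(-D,I)\hat z_{iy}$, and so $\langle mm^\top\rangle\succeq c_1I$.

On this set of points, therefore, both $\langle\operatorname{tr}S\rangle$ and $c_1\operatorname{tr}\Lambda^{-1}+\log\det\Lambda-\langle\log\det S\rangle$ are bounded above. The set is compact, and a solution exists.

At a solution, optimality in $\Lambda$ gives
$$\Lambda=\langle mm^\top+S\rangle=G_{ww}-DG_{uw}-G_{wu}D^\top+DG_{uu}D^\top+\langle S\rangle\succeq c_1I. \tag{12}$$
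Each $(\mu_{iy},S_{iy})$ of positive weight maximizes $J_{iy}(\theta,\cdot,\cdot)$, so Lemma 2 now improves the bound on $\chi$ to $\chi\lesssim\tau$. Hence $\|G-G_k\|\lesssim\rho$, and in particular $\|G_{wu}\|\lesssim\rho$.

*The matrices $B$ and $\Lambda$.* Replace $B$ by $B_0$, keeping $\Lambda$ and all $(\mu_{iy},S_{iy})$ fixed. This preserves feasibility by (9), so it cannot increase the objective. That is,
$$\operatorname{tr}(\Lambda^{-1}DG_{uu}D^\top)\le2\operatorname{tr}(\Lambda^{-1}G_{wu}D^\top).$$
Since $G_{uu}\succeq c_1I$ and $G_{wu}$ has only $r+2$ columns,
$$\|\Lambda^{-1/2}D\|_F\lesssim\|\Lambda^{-1/2}G_{wu}\|_F\lesssim\rho .$$
By (12), $\|\Lambda-\Lambda_0\|\lesssim\rho+\|D\|^2$. Consequently $\|D\|^2\lesssim\rho^2\|\Lambda\|\lesssim\rho^2(1+\|D\|^2)$. For small $\rho$, this gives $\|D\|\lesssim\rho$, and then $\|\Lambda-\Lambda_0\|\lesssim\rho$. $\square$

### A.4 The E-step

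**Lemma 4.** *Suppose that $B\in\Omega_B$ and that $\psi^2\mathcal E$ is below a sufficiently small constant, where $\mathcal E=\mathcal E(\theta)$. Let $\gamma_i$ be the E-step weights at $\theta$, and put $\Gamma=\mathbb P_N(\gamma_i-Y_i)x_i$. Then*
$$\psi\|\Gamma-\Gamma^*\|\lesssim\psi^2(e^{-c\psi^2}+q/N)(\mathcal E+\tau).$$

*Proof.* We have $\Lambda\succeq c_1I$, so Lemma 2 applies. Put $\beta=\Lambda^{-1}B_Y$. Then
$$\beta-\beta_0=\Lambda^{-1}\{B_Y-B_{Y,0}-(\Lambda-\Lambda_0)\beta_0\},$$
so $\|\beta-\beta_0\|\lesssim\psi\mathcal E$ and $\|\beta\|\lesssim\psi$.

*The logit.* At a common $(\mu,S)$, the Poisson terms and the terms in $S$ cancel:
$$J_{i1}-J_{i0}=L_i(\mu):=b^\top u_i+\beta^\top(\mu-Bu_{i,1/2}).$$
Let $(\mu_{iy},S_{iy})$ attain $Q_{iy}$. By Lemma 2 and (9), the maximizer for either label is feasible for the other. Therefore
$$L_i(\mu_{i0})\le Q_{i1}-Q_{i0}\le L_i(\mu_{i1}).$$
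By Lemma 2, both ends equal $L_i(\xi_i+e_i)+O(\psi\tau)$. Thus $Q_{i1}-Q_{i0}=\ell_i+\nu_i+\Delta_i$, where
$$\Delta_i=(b-b_0)^\top u_i+(\beta-\beta_0)^\top\{W_i+(Y_i-\tfrac12)B_{Y,0}+e_i\}-\beta^\top(B-B_0)u_{i,1/2}+O(\psi\tau).$$
Let $v$ be a unit vector parallel to $\beta-\beta_0$. Let $v'$ consist of the last $q$ coordinates of a unit vector $\bar v$ parallel to $\Gamma-\Gamma^*$. Put $s_i=\max\{|v^\top W_i|,|v'^\top W_i|\}$. Then
$$|\Delta_i|+\nu_i^2\lesssim\psi(\mathcal E+\tau)(\psi+s_i),\qquad |\Delta_i|+|\nu_i|\le1+s_i,\qquad |\bar v^\top x_i|\lesssim\psi+s_i. \tag{13}$$
The middle bound holds because $\psi^2(\mathcal E+\tau)$ is small.

*The weights.* Since $|\sigma''|\le\sigma'$, we have $\sigma'(\ell+s)\le\min\{1,\sigma'(\ell)e^{|s|}\}$. Apply the mean value theorem for the increment $\Delta_i$, and Taylor's theorem for the increment $\nu_i$. For $i>n$, this gives
$$|\gamma_i-\gamma_i^*|\lesssim\min\{1,\sigma'(\ell_i)e^{s_i}\}\,(|\Delta_i|+\nu_i^2).$$
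Labeled subjects contribute nothing to $\Gamma$ or $\Gamma^*$. So (13) yields
$$\psi\|\Gamma-\Gamma^*\|\lesssim\psi^2(\mathcal E+\tau)\ \mathbb P_N\big[\min\{1,\sigma'(\ell_i)e^{s_i}\}(\psi+s_i)^2\big].$$
Separating the cases $s_i\le\psi$ and $s_i>\psi$ bounds the bracket by
$$4\psi^2e^{\psi}\sigma'(\ell_i)+8(s_i^2-\psi^2/2)_+ .$$
Its average is $\lesssim e^{-c\psi^2}+q/N$, by (5) and by (6) applied to $v$ and $v'$. $\square$

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* Apply Lemma 3 with $k=n$ and $\gamma_i=Y_i$. Then $\Gamma=0$, so $\mathcal E(\widetilde\theta)\lesssim\varepsilon_n$ with probability tending to one. Now use (7). $\square$

*Proof of Lemma 1.* By Lemma 4, the quantity $\rho$ of Lemma 3 satisfies
$$\rho\le\varepsilon_N+\psi\|\Gamma^*\|+C\psi^2(e^{-c\psi^2}+q/N)\{\mathcal E(\theta)+\tau\}.$$
The first two terms do not depend on $\theta$, and they are $O_P(\sqrt{q/N}+\tau)=o_P(1)$ by (7) and (8). The coefficient in the third is below any prescribed constant once $C_\psi$ and $n$ are large, because $\psi^2q/N\to0$. Lemma 3 therefore applies. It gives the claim with $\mathcal R=C(\varepsilon_N+\psi\|\Gamma^*\|)$. $\square$

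*Proof of Theorem 2.* By Theorem 1 and (1), $\psi^2\{\mathcal E(\widetilde\theta)+2\mathcal R\}=o_P(1)$. Every iterate $\theta_t$ has its matrix $B$ in $\Omega_B$. So, with probability tending to one, Lemma 1 applies inductively and gives
$$\mathcal E(\theta_t)\le2^{-t}\mathcal E(\widetilde\theta)+2\mathcal R\qquad\text{for all }t\ge0 .$$
If $T>\log(N/n)$, then $2^{-T}\le\sqrt{n/N}$. Hence $\mathcal E(\widehat\theta)=O_P(\sqrt{q/N}+\tau)$. The bound on $\mathrm{Err}(\widehat\theta)$ follows from (1). $\square$
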